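\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Pb}{\mathbb P}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Rb}{\mathbb R}
\newcommand{\Fop}{\operatorname{F}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\dH}{d_{\operatorname{H}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\title{A short proof that the Umeyama algorithm matches correlated Gaussian geometric models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two clouds of $n$ Gaussian points in $\Rb^d$ differ by a hidden relabeling and by noise of size $\sigma$, and one observes only the inner products, or only the distances, within each cloud. Gong and Li \cite{GL24} proved that for $5\le d=O(\log n)$ the Umeyama algorithm finds all the labels if $\sigma=o(d^{-3}n^{-2/d})$, and almost all of them if $\sigma=o(d^{-3}n^{-1/d})$. We give a short elementary proof. We compare the singular vectors of the two clouds by counting the zeros of one trigonometric polynomial, so no estimate on eigenvalue gaps is needed. Recovery then follows from a small-ball estimate for two points, with no union bound over permutations. The same argument covers $d\le4$ and replaces $d^{-3}$ by $d^{-2}$.
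\end{abstract}

\section{Introduction}

This paper concerns the matching problem for the \emph{dot-product model} and the \emph{distance model} of \cite{WWXY22}. Let $X,Z\in\Rb^{n\times d}$ be independent matrices with i.i.d.\ standard normal entries. Let $\Pi^*$ be an unknown element of the set $\mathfrak S_n$ of $n\times n$ permutation matrices, and put
\begin{equation}\label{eq-model}
    Y=\Pi^*X+\sigma Z\,.
\end{equation}
The rows $X_i$ and $Y_i$ form two point clouds in $\Rb^d$. The task is to find $\Pi^*$ from the Gram matrices $A=XX^\top$ and $B=YY^\top$ in the first model, and from the distances $\|X_i-X_j\|$ and $\|Y_i-Y_j\|$ in the second.

We study the spectral method of Umeyama \cite{Umeyama88} in the form used in \cite{WWXY22,GL24}. Let $U=[u_1,\ldots,u_d]$ and $V=[v_1,\ldots,v_d]$ consist of orthonormal eigenvectors of the two input matrices for their $d$ largest eigenvalues, listed in decreasing order. Writing $\mathcal S_d$ for the group of $d\times d$ diagonal sign matrices, the algorithm computes
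\begin{equation}\label{eq-estimator}
    (\widehat\Pi,\widehat\Psi)\in\operatorname*{arg\,max}_{\Pi\in\mathfrak S_n,\ \Psi\in\mathcal S_d}\big\langle \Pi U\Psi,V\big\rangle
\end{equation}
and returns $\widehat\Pi$. This takes $2^d$ linear assignments, hence time $O(2^dn^3)$, which is polynomial for $d=O(\log n)$. As in \cite{GL24}, the error $\dH(\widehat\Pi,\Pi^*)$ is the number of entries in which the two matrices differ, that is, twice the number of mismatched points. The following results hold however ties in \eqref{eq-estimator} are broken.

\begin{thm}[Almost exact recovery]\label{thm-almost}
Let $1\le d\le n/3$ and $\sigma\le\epsilon d^{-2}n^{-1/d}$, where $0<\epsilon=\epsilon_n\to0$. With probability $1-o(1)$, the output of the algorithm on $(A,B)$ satisfies
\begin{equation}\label{eq-almost}
    \dH(\widehat\Pi,\Pi^*)\le\frac{\epsilon^{1/4}n}{d}\,.
\end{equation}
\end{thm}

\begin{thm}[Exact recovery]\label{thm-exact}
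Let $1\le d\le n/3$ and $\sigma=o(d^{-2}n^{-2/d})$. With probability $1-o(1)$, the output of the algorithm on $(A,B)$ is $\Pi^*$.
\end{thm}

In the distance model the algorithm is run on the doubly centered squared distances. With $\mathbf F=\frac1n\mathbf 1\mathbf 1^\top$, set
\begin{equation}\label{eq-centering}
    \widetilde A=-\tfrac12(\Id_n-\mathbf F)\big(\|X_i-X_j\|^2\big)_{i,j}(\Id_n-\mathbf F)=(\Id_n-\mathbf F)XX^\top(\Id_n-\mathbf F)\,,
\end{equation}
and form $\widetilde B$ from $Y$ in the same way. The second equality follows by expanding the squares and using $(\Id_n-\mathbf F)\mathbf 1=0$.

\begin{thm}[Distance model]\label{thm-distance}
Theorems~\ref{thm-almost} and \ref{thm-exact} also hold with $(\widetilde A,\widetilde B)$ in place of $(A,B)$.
\end{thm}

\begin{remark}
These statements contain the four main theorems of \cite{GL24}. For exact recovery this is immediate. For almost exact recovery, \cite{GL24} assumes that $L=(\sigma^{-1}d^{-3}n^{-1/d})\wedge\log n$ tends to infinity, and bounds the error by $50n/(d\log L)$ (the constant is $100$ in the revised version). Under that assumption we may take $\epsilon=1/L$, and the right side of \eqref{eq-almost} is then at most $4n/(d\log L)$.
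\end{remark}

\begin{remark}
The case $d\le4$ is left open in Remark~1.4 of the revised version of \cite{GL24}. For every fixed $d\ge1$, our conditions on $\sigma$ agree with the necessary conditions of \cite[Theorem~3]{WWXY22}. For growing $d$ we do not claim that the factor $d^{-2}$ is optimal.
\end{remark}

\subsection{Backgrounds and related works}

When the clouds themselves are observed, \eqref{eq-model} is the problem of database alignment, or geometric planted matching \cite{DCK19,KNW22}. Wang, Wu, Xu and Yolou \cite{WWXY22} showed that for $d=o(\log n)$ the scales $n^{-2/d}$ and $n^{-1/d}$ still govern exact and almost exact recovery when only inner products or distances are available. They tested the Umeyama algorithm numerically and left open its analysis, which Gong and Li \cite{GL24} then supplied. Subsequent work treats a transport loss \cite{EGMM24}, high dimensions \cite{NSX26,WH26} and random geometric graphs \cite{HJLL26}, using other estimators. The proof in \cite{GL24} is the only earlier proof of these guarantees that we know.

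That proof has two parts. The first compares $U$ with $V$ through the Davis--Kahan theorem \cite{DK70}. It requires a lower bound on the smallest eigenvalue gap of $X^\top X$, which is obtained from the limit law of the smallest gap of the Gaussian orthogonal ensemble \cite{FTW19} and a Malliavin--Stein approximation \cite{NPR10}. The second part approximates $U$ by a Gaussian matrix and takes two union bounds over permutations. One uses a Laplace transform formula and a bound on derangements from \cite{WWXY22}, and the other uses the spectra of circulant matrices. Further perturbation estimates transfer the results to the distance model.

We keep the order of the steps in \cite{GL24}: compare the singular vectors, prove almost exact recovery, use it to identify $\widehat\Psi$, and conclude. However, none of the tools just listed is used. The first part is replaced by Proposition~\ref{prop-comparison}. Its point is that a single polynomial of degree $d^2$ vanishes both when two singular values collide and when a singular vector crosses a given hyperplane, so one count of zeros controls both events. The two union bounds are replaced by Lemma~\ref{lem-small-ball}, whose proof looks at just two rows of $U$. Both arguments apply to the two models at once.

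The ingredients have earlier sources. Counting zeros along the circle $X\cos t+Z\sin t$ is Kane's method \cite{Kane11} for bounding the Gaussian noise sensitivity of polynomial threshold functions, and the circle is familiar from the Maurey--Pisier argument \cite{Pisier86}. Our polynomial is Kalman's controllability determinant; see \cite{OT16} for the link between controllability and eigenvectors of random matrices. Measuring angles by a random hyperplane is classical, as in \cite{GW95}. Nearest-neighbor estimates for observed clouds appear in \cite[Appendix~A.1]{KNW22}. Finally, Remark~1.4 of the revised \cite{GL24} suggests using the Haar law of the singular vectors directly, which we do in Section~\ref{subsec-almost}. We have not seen Kane's method applied to singular vectors before.

\subsection{Notations}

For a matrix $M$ we write $M_i$ for its $i$-th row, viewed as a column vector. We put $\langle M,M'\rangle=\operatorname{tr}(M^\top M')$ and $\|M\|_{\Fop}=\langle M,M\rangle^{1/2}$. The Euclidean norm is $\|\cdot\|$, the standard basis of $\Rb^n$ is $\mathbf e_1,\ldots,\mathbf e_n$, and $a\wedge b=\min\{a,b\}$. The permutation $\widehat\pi$ is defined by $(\widehat\Pi M)_i=M_{\widehat\pi(i)}$. Limits are taken as $n\to\infty$, and $n$ is assumed large throughout.

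\section{Proofs of the main theorems}

Let $P=\Id_n$ in the dot-product model and $P=\Id_n-\mathbf F$ in the distance model. Then $P$ is the orthogonal projection onto a subspace $H$ of dimension $m\in\{n,n-1\}$, and the columns of $U$ and $V$ are the left singular vectors of $PX$ and $PY$. Every step below covers both choices of $P$, so Theorem~\ref{thm-distance} is proved together with the other two.

Since $P$ commutes with permutation matrices, we may relabel the rows of $X$ and assume $\Pi^*=\Id_n$. Changing the signs of columns of $U$ or $V$ does not change the set of optimal $\Pi$ in \eqref{eq-estimator}, so we may also assume $\langle u_k,v_k\rangle\ge0$ for all $k$. Put
\[
    \delta=\|U-V\|_{\Fop}\qquad\text{and}\qquad S=\{i:\widehat\pi(i)\ne i\}\,.
\]
We have $\|\Pi U\Psi-V\|_{\Fop}^2=2d-2\langle\Pi U\Psi,V\rangle$. Comparing the maximizer with $(\Id_n,\Id_d)$ therefore gives
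\begin{equation}\label{eq-basic}
    \sum_{i=1}^n\big\|\widehat\Psi U_{\widehat\pi(i)}-V_i\big\|^2\le\sum_{i=1}^n\|U_i-V_i\|^2=\delta^2\,.
\end{equation}

\subsection{Comparison between left singular vectors}

\begin{proposition}\label{prop-comparison}
Almost surely each of $PX$ and $PY$ has $d$ distinct positive singular values, so that the $u_k$ and $v_k$ are unique up to sign. Moreover,
\[
    \Eb[\delta\wedge1]\le d^2\sigma\,.
\]
\end{proposition}

\begin{proof}
Let $w$ be a standard Gaussian vector in $\Rb^n$, independent of $(X,Z)$. For $M\in\Rb^{n\times d}$ define the $d\times d$ determinant
\[
    D(M)=\det\big[\,M^\top w,\ (M^\top M)M^\top w,\ \ldots,\ (M^\top M)^{d-1}M^\top w\,\big]\,.
\]
It is a homogeneous polynomial in $M$ of degree $1+3+\cdots+(2d-1)=d^2$. If $M=\sum_{k=1}^d s_kp_kq_k^\top$ is a singular value decomposition, the columns above are $\sum_k s_k^{2j+1}\langle p_k,w\rangle q_k$ for $0\le j<d$. Vandermonde's formula in the basis $(q_k)$ gives
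\begin{equation}\label{eq-factorization}
    D(M)=\pm\prod_{k}s_k\cdot\prod_{k<l}(s_k^2-s_l^2)\cdot\prod_k\langle p_k,w\rangle\,.
\end{equation}

Set $M(t)=P(X\cos t+Z\sin t)$ and $\theta=\arctan\sigma$, so that $M(0)=PX$ and $M(\theta)=(\cos\theta)PY$. The law of $(X,Z)$ is invariant under rotations of the pair, so the process $f(t)=D(M(t))$ is stationary. By \eqref{eq-factorization} and $m\ge d$, the value $f(0)$ is a nonzero polynomial in $(X,w)$. Hence $f(0)\neq0$ almost surely, and likewise $f(\theta)\ne0$. This proves the first assertion.

Let $N_s$ be the number of zeros of $f$ in $[s,s+\theta]$, counted with multiplicity. We bound $\Eb N_0$ from above and from below.

\smallskip
\emph{Upper bound.} Almost surely $f$ is a nonzero homogeneous polynomial of degree $d^2$ in $(\cos t,\sin t)$. Its zeros are $\pi$-periodic, and each real linear factor contributes one zero per period, so there are at most $d^2$ per period. By stationarity and Fubini's theorem,
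\begin{equation}\label{eq-upper}
    \pi\,\Eb N_0=\Eb\int_0^\pi N_s\,\mathrm ds\le d^2\theta\le d^2\sigma\,.
\end{equation}

\emph{Lower bound.} It remains to show that
\begin{equation}\label{eq-lower}
    \pi\,\Eb[N_0\mid X,Z]\ge\delta\wedge1\,.
\end{equation}
Fix $(X,Z)$. If $M(t)$ has a zero or repeated singular value for some $t\in[0,\theta]$, then \eqref{eq-factorization} gives $N_0\ge1$ for every $w$, and \eqref{eq-lower} holds.

Otherwise the eigenvalues of $M(t)^\top M(t)$ are simple and positive on a neighborhood of $[0,\theta]$. By the implicit function theorem we can choose $s_k(t)$, $q_k(t)$ and $p_k(t)=M(t)q_k(t)/s_k(t)$ smoothly there, with $p_k(0)=u_k$. The singular values keep their order, so $p_k(\theta)=\pm v_k$. Since $\langle u_k,v_k\rangle\ge0$, the angle $\phi_k$ between $p_k(0)$ and $p_k(\theta)$ is at least $\|u_k-v_k\|$.

The hyperplane $w^\perp$ separates $p_k(0)$ from $p_k(\theta)$ with probability $\phi_k/\pi$, because the projection of $w$ onto a plane containing them has a uniform direction. When this happens, the factor $\langle p_k(t),w\rangle$ of $f(t)$ vanishes somewhere in $[0,\theta]$. All factors in \eqref{eq-factorization} are smooth in $t$, so their orders of vanishing add, and $N_0$ is at least the number of such $k$. Consequently
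\[
    \pi\,\Eb[N_0\mid X,Z]\ge\sum_{k}\phi_k\ge\sum_k\|u_k-v_k\|\ge\delta\,.
\]
This proves \eqref{eq-lower}, which together with \eqref{eq-upper} gives the proposition.
\end{proof}

\subsection{Proofs of Almost Exact Recovery}\label{subsec-almost}

A mismatched index $i$ contributes at least $\rho_i^2$ to the left side of \eqref{eq-basic}, where
\[
    \rho_i=\min\big\{\|\Psi U_j-V_i\|:\ j\ne i,\ \Psi\in\mathcal S_d\big\}\,.
\]
We use rotation invariance to show that $\rho_i$ is rarely small.

Let $O$ be Haar distributed on the group of $n\times n$ orthogonal matrices that fix $H^\perp$ pointwise. We may generate $(X,Z)$ as $(OX^0,OZ^0)$, where $(X^0,Z^0)$ has the same law as $(X,Z)$ and is independent of $O$. Let $U^0,V^0$ be the matrices of singular vectors obtained from $(X^0,Z^0)$. Since $O$ commutes with $P$, we may take $U=OU^0$ and $V=OV^0$. Then $\delta=\|U^0-V^0\|_{\Fop}$ and
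\begin{equation}\label{eq-rows}
    U_i=(U^0)^\top a_i\,,\qquad V_i=(V^0)^\top a_i\,,\qquad\text{where } a_i=O^\top P\mathbf e_i\,.
\end{equation}
Each $a_i$ is uniform on the sphere of radius $\|P\mathbf e_i\|\le1$ in $H$. We write $\Pb_0$ and $\Eb_0$ for probability and expectation over $O$, with $(U^0,V^0)$ fixed.

Recall that if $\eta$ consists of the first $d$ coordinates of a uniform unit vector in $\Rb^\ell$, with $\ell\ge d+3$, then $\eta$ has density
\[
    g(x)=\frac{\Gamma(\ell/2)}{\pi^{d/2}\,\Gamma((\ell-d)/2)}\,(1-\|x\|^2)^{(\ell-d-2)/2}\,,\qquad\|x\|<1\,,
\]
and $\|\eta\|^2$ has the law $\operatorname{Beta}(\frac d2,\frac{\ell-d}2)$. The inequality $(\log\Gamma)'(x)\le\log x$ and the moments of the Beta law give, for integers $q\ge1$,
\begin{equation}\label{eq-sphere}
    g\le\Big(\frac{\ell}{2\pi}\Big)^{d/2},\qquad
    \Eb\frac1{1-\|\eta\|^2}=\frac{\ell-2}{\ell-d-2}\,,\qquad
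    \Eb\|\eta\|^{2q}=\prod_{j=0}^{q-1}\frac{d+2j}{\ell+2j}\,.
\end{equation}

\begin{lemma}\label{lem-small-ball}
Fix $(U^0,V^0)$ and $i$, and let $R\ge0$ be a function of $a_i$. Then
\[
    \Pb_0(\rho_i\le R)\le n\Big(\frac{25n}{d}\Big)^{d/2}\big(\Eb_0R^{2d}\big)^{1/2}\,.
\]
\end{lemma}

\begin{proof}
Condition on $a_i$. This fixes $R$, $V_i$ and the vector $\eta=U_i/\|a_i\|$, which has the law above with $\ell=m$. Let $j\neq i$. Since $O$ preserves inner products and is Haar distributed,
\[
    a_j=\frac{P_{ij}}{P_{ii}}\,a_i+\beta\xi\,,\qquad\beta^2=P_{jj}-\frac{P_{ij}^2}{P_{ii}}=\frac{m-1}{n-1}\,,
\]
where $\xi$ is a uniform unit vector in the $(m-1)$-dimensional space $H'=H\cap a_i^\perp$.

The projections of the columns of $U^0$ onto $H'$ have Gram matrix $\Id_d-\eta\eta^\top$, whose determinant is $1-\|\eta\|^2$. Hence $(U^0)^\top\xi$ is the image under $(\Id_d-\eta\eta^\top)^{1/2}$ of the first $d$ coordinates of $\xi$ in a suitable orthonormal basis of $H'$. By \eqref{eq-sphere}, the conditional density of $U_j=(U^0)^\top a_j$ is at most
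\[
    \frac{1}{\sqrt{1-\|\eta\|^2}}\Big(\frac{m-1}{2\pi\beta^2}\Big)^{d/2}\le\frac1{\sqrt{1-\|\eta\|^2}}\Big(\frac n{2\pi}\Big)^{d/2}\,.
\]
If $\rho_i\le R$, then some $U_j$ with $j\ne i$ lies in one of the $2^d$ balls of radius $R$ centered at the points $\Psi V_i$. Each ball has volume $\pi^{d/2}R^d/\Gamma(\frac d2+1)\le(2\pi e/d)^{d/2}R^d$. Thus
\[
    \Pb_0(\rho_i\le R\mid a_i)\le n\Big(\frac{4en}{d}\Big)^{d/2}\frac{R^d}{\sqrt{1-\|\eta\|^2}}\,.
\]
Now average over $a_i$ and apply the Cauchy--Schwarz inequality. By \eqref{eq-sphere} and $d\le n/3$ we have $\Eb_0(1-\|\eta\|^2)^{-1}\le2$, and the lemma follows since $\sqrt2\,(4e)^{d/2}\le25^{d/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-almost}, for both models]
By Proposition~\ref{prop-comparison} and Markov's inequality, we have $\delta\le\epsilon^{1/2}n^{-1/d}$ with probability at least $1-\epsilon^{1/2}$. Fix $(U^0,V^0)$ for which this holds. Apply Lemma~\ref{lem-small-ball} with the constant radius $r=\frac15\epsilon^{1/3}n^{-1/d}\sqrt{d/n}$. Once $\epsilon\le1/8$, we obtain
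\[
    \Pb_0(\rho_i\le r)\le\epsilon^{d/3}\le\frac{\epsilon^{1/3}}{d}\,.
\]
By \eqref{eq-basic}, at most $\delta^2/r^2\le25\epsilon^{1/3}n/d$ indices $i\in S$ have $\rho_i>r$. So every maximizer satisfies
\[
    |S|\le\#\{i:\rho_i\le r\}+\frac{25\epsilon^{1/3}n}{d}\,.
\]
The right side has $\Pb_0$-expectation at most $26\epsilon^{1/3}n/d$. Since $\dH(\widehat\Pi,\Id_n)=2|S|$, Markov's inequality shows that \eqref{eq-almost} fails with total probability at most $\epsilon^{1/2}+52\epsilon^{1/12}=o(1)$.
\end{proof}

\subsection{Proofs of Exact Recovery}

We first identify the signs. As in \cite{GL24}, the reason is that a permutation which moves few coordinates cannot reverse a delocalized vector. A fourth moment is enough to show this.

\begin{lemma}\label{lem-signs}
Under the assumptions of Theorem~\ref{thm-almost}, with probability $1-o(1)$ every maximizer in \eqref{eq-estimator} has $\widehat\Psi=\Id_d$.
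\end{lemma}

\begin{proof}
Let $T=\sum_{i,k}U_{ik}^4$. By \eqref{eq-rows} and the moment formula in \eqref{eq-sphere} for a single coordinate, $\Eb T\le3nd/m^2=O(d/n)$. Together with \eqref{eq-almost}, this shows that $|S|\,T\to0$ in probability, uniformly over maximizers. Also $\delta\to0$ in probability, by Proposition~\ref{prop-comparison}. Since $\widehat\pi$ permutes $S$ and fixes all other indices, the Cauchy--Schwarz inequality gives, for every $k$,
\[
    \|\widehat\Pi u_k-v_k\|\le\delta+\|\widehat\Pi u_k-u_k\|\le\delta+2\Big(\sum_{i\in S}U_{ik}^2\Big)^{1/2}\le\delta+2\big(|S|\,T\big)^{1/4}\,.
\]
With probability $1-o(1)$ the right side is less than $1$, and then $\langle\widehat\Pi u_k,v_k\rangle>0$ for all $k$. In that case $\langle\widehat\Pi U\Psi,V\rangle=\sum_k\Psi_{kk}\langle\widehat\Pi u_k,v_k\rangle$ is maximized only at $\Psi=\Id_d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-exact}, for both models]
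Choose $0<\epsilon\to0$ with $\sigma\le\epsilon d^{-2}n^{-2/d}$. By Proposition~\ref{prop-comparison}, we have $\delta\le\epsilon^{1/2}n^{-2/d}$ with probability at least $1-\epsilon^{1/2}$. Fix $(U^0,V^0)$ for which this holds.

This time we use the random radius $R_i=\|U_i-V_i\|=\|(U^0-V^0)^\top a_i\|$. The columns of $U^0-V^0$ lie in a fixed $d$-dimensional subspace of $H$, and $R_i$ is at most $\delta$ times the length of the projection of $a_i$ onto that subspace. So \eqref{eq-sphere} gives
\[
    \Eb_0R_i^{2d}\le\delta^{2d}(3d/m)^d\le\delta^{2d}(4d/n)^d\,.
\]
By Lemma~\ref{lem-small-ball},
\[
    \Pb_0\big(\rho_i\le R_i\text{ for some }i\big)\le n^2(10\delta)^d\le(10\epsilon^{1/2})^d=o(1)\,.
\]

Combining this with Lemma~\ref{lem-signs}, with probability $1-o(1)$ we have both $\widehat\Psi=\Id_d$ and $\rho_i>R_i$ for all $i$. On this event, the $i$-th term on the left of \eqref{eq-basic} equals $R_i^2$ if $i\notin S$, and is strictly larger than $R_i^2$ if $i\in S$. The right side of \eqref{eq-basic} is $\sum_iR_i^2$. Therefore $S$ is empty, that is, $\widehat\Pi=\Id_n$.
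\end{proof}

\end{document}
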